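# AVERAGE CASE SPARSE RECOVERY WITHOUT INCOHERENCE: ALMOST LINEAR SPARSITY AT MODERATE REDUNDANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that moderately redundant dictionaries need no incoherence for exact recovery on random supports. For every $\eta>0$ there is a $c>0$ such that the following holds for every real $d\times m$ dictionary in general position with $m\le d^{1+c}$. On all but a vanishing fraction of the supports of size $s\le d^{1-\eta}$, a deterministic algorithm recovers every coefficient vector from its noiseless signal. The amplitudes may be chosen adversarially after the support. For fixed $\eta$ and in exact real arithmetic, the number of elementary operations and linear programs is polynomial in $m$ and in the logarithms of the conditioning and of the dynamic range. The sparsity level depends on neither of these two quantities. General position can be weakened to linear independence of a typical large set of atoms. The proof rests on a change of metric under which all small groups of interacting atoms are incoherent on average.

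***Index Terms***— Sparse representation, coherent dictionary, random support, average coherence, decoding over the reals

## 1. INTRODUCTION

Let $\Phi$ be a real $d\times m$ dictionary, $d\le m$, with unit norm atoms $\varphi_1,\dots,\varphi_m$. Sparse recovery asks for $x$ given

$$y=\Phi x,\qquad \|x\|_0\le s. \tag{1}$$

The problem is NP-hard [2], and it remains hard if much denser approximate solutions are accepted [3]. Worst case guarantees based on coherence stop at $s$ of order $\sqrt d$ [4], the so-called square-root bottleneck.

Average case analysis draws the support at random. Golbabaee and Vandergheynst [1] showed that, with Gaussian amplitudes, the failure probability of thresholding is then controlled by an average of the coherence instead of its maximum. When their average coherence $\rho^2(s)$ is of order $s/d$, this gives recovery for $s^3\lesssim d/\ln m$. Their examples have $m=2d$, and one of them is highly coherent. This raises a basic question: once the support is random, is any assumption on coherence needed?

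Our contribution is to show that at moderate redundancy none is needed, up to almost linear sparsity. For instance, let $m=2d$ and suppose only that the dictionary is in *general position*, meaning that any $d$ atoms are linearly independent. Then on almost every support of size $d^{0.99}$, all coefficient vectors can be recovered from noiseless data in polynomially many steps. The atoms may be arbitrarily close to each other. Their closeness affects only the number of steps, and only through its logarithm.

There is a specific obstacle above $\sqrt m$. A random support of that size may well contain two nearly parallel atoms. Suitable amplitudes make them cancel, leaving a tiny vector that resembles neither. We therefore treat every small group of interacting atoms as a subspace, and construct one metric in which all these subspaces are incoherent on average. The difficulty is that the metric itself determines which atoms interact.

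Section 2 gives the model and the algorithm, and Section 3 discusses earlier work. The results are stated and proved in Section 4. Section 5 presents consequences and limitations, and Section 6 concludes.

## 2. SIGNAL MODEL AND RECOVERY ALGORITHM

The support $\Lambda$ is uniform among the subsets of $\{1,\dots,m\}$ of size $s$. The vector $x$ is any nonzero vector that vanishes outside $\Lambda$, and $x_{\min}$ is the smallest modulus of its nonzero entries. We write $x_S$ for $x$ with its entries outside $S$ set to zero, and $\Phi_S$ for the submatrix with columns in $S$. Conditioning is measured on a logarithmic scale by

$$L=\max\{-\ln\det(\Phi_T^*\Phi_T):\ \Phi_T\text{ has independent columns}\}. \tag{2}$$

For a rational matrix with its columns normalized, $L$ is at most polynomial in the bit length.

We work in exact real arithmetic. A *step* is an elementary operation, a symmetric eigendecomposition, or the solution of a linear program of size polynomial in $m$.

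Fix $\eta\in(0,1/2]$ and put

$$r=\lceil 4/\eta\rceil,\quad n=2r,\quad \mu=\frac1{1536\,r^7},\quad b=2r^2,\quad R=5b(3r+3). \tag{3}$$

**Preparation.** This stage does not use $y$. Choose a maximal family of pairwise disjoint, linearly dependent sets of at most $n$ atoms, and discard the atoms in these sets. Any $n$ or fewer of the remaining atoms are independent.

Next compute the invertible matrix $M$ and the graph $G$ on the remaining indices given by Theorem 3 below. Put $\psi_j=M\varphi_j$ and $\Psi=M\Phi$. Let $U_S$ be the span of $\{\psi_j\}_{j\in S}$, and let $\Pi_S$ be the orthogonal projector onto it. Distances between indices, balls $B(j,\rho)$ and neighborhoods $B(S,\rho)$ refer to $G$. The *components* of a set are those of the subgraph it induces.

For every connected set $S$ with $|S|\le n$, choose an orthonormal basis of $U_S$. We call these basis vectors *features*. Each feature $f$ is labeled by its set $S_f$, and $F$ is the matrix whose columns are all the features.

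**Recovery.** The algorithm maintains a set $J$ whose components have at most $r$ elements. Initially $J=\emptyset$. A feature is *cheap* if $S_f$ is a component of $J$. Each round has two parts.

*(I) Global fit.* Find a solution $z$ of

$$\min_z\ \sum_{f\text{ cheap}}|z_f|+4r^3\sum_{f\text{ not cheap}}|z_f|\qquad\text{s.t.}\quad Fz=My. \tag{4}$$

The estimate of this round is the vector $\hat x$ supported on $J$ with $\Psi\hat x_S=\sum_{f:S_f=S}z_ff$ for every component $S$ of $J$.

*(II) Local fits.* Keeping $z$ fixed, do the following for each index $j$ in turn. For $k=1,\dots,3r+2$, define a ball, a collar and a local sum:

$$B_k=B(j,5bk),\qquad C_k=\{i:|\mathrm{dist}(i,j)-5bk|\le 2b\},\qquad u_k=\sum_{g:S_g\subset B_k}z_g\,g .$$

The collars are disjoint and lie in $B(j,R)$. A *candidate* is a pair $(A,x')$ with $A\subset B(j,R)$, $|A|\le r$, and $x'$ supported on $A$. Its *misfit* is

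$$\max\big\{|\langle f,\,u_k-\Psi x'_{B_k}\rangle|:\ A\cap C_k=\emptyset,\ S_f\subset B_k\setminus C_k\big\}, \tag{5}$$

where the maximum is over $k$ and $f$. Find a candidate of least misfit, using one linear program for each $A$. Take the least $k$ with $A\cap C_k=\emptyset$, so that $k\le r+1$, and set

$$J\leftarrow (J\setminus B_k)\cup(A\cap B_k). \tag{6}$$

No edge joins the two sets in this union, so the components of $J$ still have at most $r$ elements.

## 3. PRIOR ART

Most average case guarantees assume that the dictionary is incoherent in some sense. This is so for thresholding [1, 5] and for $\ell_1$ minimization [6, 7, 8]. For incoherent tight frames and random signs, the latter reaches $s$ of order $d/\ln m$. Chen et al. [9] recently obtained linear sparsity, for all amplitudes on a random support, when $\Phi$ consists of a random constant fraction of the rows of a flat unitary matrix. On their own classes of dictionaries these $\ell_1$ results are sharper than ours.

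The closest work is that of Chandrasekaran, Meka and Stavropoulos [10]. They also allow an arbitrary dictionary and arbitrary amplitudes on a random support, and they place no limit on the redundancy. Their theorem bounds the error in estimating $\Phi x$ from noisy data. It does not recover $x$. Their preconditioner sets aside about $s^2$ atoms, and they prove that this many are necessary for their notion of preconditioner. To our knowledge, no earlier polynomial method passes the square-root bottleneck for all amplitudes and all dictionaries in general position, even when $m=2d$.

Several of our tools are borrowed. Making a fixed family of directions isotropic by a linear map is Forster's transform [11], and the version for a fixed family of subspaces is Brascamp–Lieb scaling [12]. Diakonikolas, Park and Tzamos [13] combine Forster's transform with $\ell_1$ minimization to correct randomly placed errors in regression, with many more equations than unknowns. Enlarging a dictionary so that sparse signals have small $\ell_1$ norm is the feature adaptation of Kelner et al. [14]. Program (4) is a form of reweighted $\ell_1$ minimization [15]. Lemma 4 uses the standard symmetrization and contraction inequalities [16].

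The new ingredients are Theorem 3, in which the family of subspaces depends on the metric being constructed, and the alternation of global and local fits.

## 4. MAIN RESULTS

Our only assumption on the dictionary concerns linear dependence. It says nothing about angles.

**Definition 1** *Let $T$ contain each index independently with probability $\delta$. The dictionary is $\delta$-independent if the columns of $\Phi_T$ are linearly independent with probability at least $1/2$.*

By Markov's inequality, a dictionary in general position is $d/(2m)$-independent. The property persists when $\delta$ is decreased or atoms are removed.

**Theorem 2** *For every $\eta\in(0,1/2]$ there are $c,C>0$ with the following property. Let $m\ge2$, let $\Phi$ be $m^{-c}$-independent, and let $s\le m^{1-\eta}$. For all but a fraction $Cm^{-\eta/10}$ of the supports $\Lambda$ of size $s$, and for every nonzero $x$ supported on $\Lambda$, the algorithm applied to $y=\Phi x$ gives $\hat x=x$ in every round*

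$$t>1+2L+\log_2(\|x\|_1/x_{\min}). \tag{7}$$

*The preparation takes at most $m^C(1+L)$ steps, and each round takes at most $m^C$.*

We first construct the metric, then establish two properties of a random support, and finally show that each round halves an error.

### 4.1. The change of metric

**Theorem 3** *For $n\ge2$ and $0<\mu<1$ there is a constant $C=C(n,\mu)$ with the following property. Suppose that $\Phi$ is $\delta$-independent and that any $n$ or fewer atoms are independent. Put $\Delta=(2/\delta)^C$. In at most $\Delta m^C(1+L)$ steps one can compute an invertible $M$ with $\|M\|\le1$ and a graph $G$ such that:*

*(a) $G$ has maximum degree at most $\Delta$;*

*(b) $\|\Pi_A\Pi_{A'}\|\le\mu$ whenever $|A|,|A'|\le n$ and $\mathrm{dist}(A,A')\ge2$;*

*(c) $\sum_S\Pi_S\preceq\Delta I$, where the sum is over all connected sets with $|S|\le n$;*

*(d) if $i\in S$ and $|S|\le n$, then $\psi_i$ is at distance at least $e^{-L}$ from $U_{S\setminus\{i\}}$.*

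Part (c) is a bound on average coherence. It covers all directions in the spaces $U_S$, including those produced by almost perfect cancellation.

**Proof.** The letters $S,S',A,A'$ denote nonempty sets of at most $n$ indices. We change $M$ repeatedly, always keeping $\|M\|\le1$.

*Step 1: a measure of interaction.* For any independent set $T$, let $h(T)=-\ln\det(\Psi_T^*\Psi_T)\ge0$. If $T$ is the disjoint union of $T_1$ and $T_2$, then

$$h(T)-h(T_1)-h(T_2)=-\sum_i\ln(1-\sigma_i^2)\ge0, \tag{8}$$

where the $\sigma_i$ are the cosines of the principal angles between $U_{T_1}$ and $U_{T_2}$. The largest of them is $\|\Pi_{T_1}\Pi_{T_2}\|$. In particular, $h$ is superadditive and increasing.

For $|S|\ge2$, let $\ell(S)$ be the minimum of (8) over all partitions of $S$ into two nonempty parts. For singletons let $\ell(S)=h(S)$. In both cases $0\le\ell(S)\le h(S)$.

*Step 2: constants and weights.* Put

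$$K=(2n)^n,\qquad \lambda=16nK\delta^{-n},\qquad \theta_k=\tfrac1{16}(16K)^{k-n},\qquad D_1=w_1=1,$$

and define recursively

$$\Delta_k(\gamma)=\frac{4\lambda n^2\,16^n(D_1+\dots+D_{k-1})}{w_{k-1}\gamma^2},\qquad D_k=\Big\lceil\big(k\,\Delta_k(\sqrt{\theta_k/8n})\big)^k\Big\rceil,\qquad w_k=\frac{w_{k-1}}{8KD_k}.$$

Here $2\le k\le n$, and the first formula is also used for $k=n+1$. All the $D_k$ and $1/w_k$ are at most $(2/\delta)^{C(n)}$.

We maintain a family of *active* sets. It contains all singletons and satisfies the following invariant:

$$\text{each index lies in at most }D_k\text{ active sets of size }k. \tag{9}$$

Define weights by downward recursion on the size. Put $\xi_S=w_{|S|}$ if $S$ is active, and $\xi_S=2\sum_{S'\supsetneq S}\xi_{S'}$ otherwise.

Unrolling the recursion writes $\xi_S$ as a sum of terms $2^qw_{|S_q|}$. The sum is over chains $S=S_0\subsetneq\dots\subsetneq S_q$ in which only the last set is active. At most $n^n$ chains end at a given set, so their factors $2^q$ add up to at most $K$. Hence

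$$2\sum_{S'\supsetneq S}\xi_{S'}\le2K\sum_{k>|S|}D_kw_k\le\frac{w_{|S|}}2 . \tag{10}$$

This has two consequences. First, $\xi_S\ge2\sum_{S'\supsetneq S}\xi_{S'}$ for every $S$. Second, switching the status of a set $S$ of size $k$ changes $\xi_S$ by an amount between $w_k/2$ and $w_k$. The only other weights affected are those of its inactive proper subsets. They move in the same direction, by at most $Kw_k$ in total.

*Step 3: a bounded potential.* Let

$$V=\sum_S\xi_S\,\ell(S)-\sum_{S\text{ active},\,|S|\ge2}\theta_{|S|}w_{|S|}+\lambda\ln\det(M^*M), \tag{11}$$

and put $H=L-\ln\det(M^*M)$. The eigenvalues of $M^*M$ are at most one, so interlacing gives $h(T)\le H$ for every independent $T$.

Let $\mathcal M$ be a family of pairwise disjoint sets, and let $T$ be random as in Definition 1. The variable

$$X=\sum_{S\in\mathcal M}h(S)\,\mathbf 1_{S\subset T}$$

is a sum of independent terms in $[0,H]$, so its variance is at most $H\,\mathbb EX$. When $T$ is independent, superadditivity gives $X\le H$. If $\mathbb EX>4H$, Chebyshev's inequality would give $\mathbb P(X\le H)\le4/9$, contradicting Definition 1. Thus $\mathbb EX\le4H$, and so

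$$\sum_{S\in\mathcal M}h(S)\le4\delta^{-n}H.$$

By (9) and greedy coloring, the active sets of size $k$ split into at most $kD_k$ such families. Using the chain expansion, the monotonicity of $h$, and $\sum_kD_kw_k\le2$, we get

$$\sum_S\xi_S\ell(S)\le K\sum_{S\text{ active}}w_{|S|}h(S)\le8nK\delta^{-n}H=\frac{\lambda H}2 .$$

Therefore

$$V\le\lambda(L-H/2). \tag{12}$$

*Step 4: counting interactions.* Call a size $k\ge2$ *settled* if every active set of size $k$ has $\ell>\theta_k/4$ and every inactive one has $\ell<4\theta_k$. Suppose that

$$\Big\|\sum_S\xi_S\Pi_S\Big\|\le4\lambda \tag{13}$$

and that the sizes $2,\dots,k-1$ are settled.

By (8), an inactive set of size less than $k$ splits into two parts $A,A'$ with $\|\Pi_A\Pi_{A'}\|\le1/2$. Then $\|a\|+\|a'\|\le2\|a+a'\|$ for all $a\in U_A$ and $a'\in U_{A'}$. Splitting repeatedly, we see that any set of size less than $k$ has a partition into active sets $A_i$ such that

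$$\sum_i\|a_i\|\le2^n\Big\|\sum_ia_i\Big\|\qquad\text{for all }a_i\in U_{A_i}. \tag{14}$$

For $0<\gamma<1$, let $G_k(\gamma)$ join two distinct indices $i,j$ if there are active sets $A\ni i$ and $A'\ni j$, both of size less than $k$, with $\|\Pi_A\Pi_{A'}\|\ge4^{-n}\gamma$. For fixed $A$, (13) gives

$$\sum_{A'\text{ active},\,|A'|<k}\|\Pi_A\Pi_{A'}\|^2\le\frac1{w_{k-1}}\,\mathrm{tr}\Big(\Pi_A\sum_S\xi_S\Pi_S\Big)\le\frac{4\lambda n}{w_{k-1}} .$$

Hence $G_k(\gamma)$ has maximum degree at most $\Delta_k(\gamma)$. By (14), it has an edge between any two disjoint sets $A,A'$ of size less than $k$ with $\|\Pi_A\Pi_{A'}\|\ge\gamma$, whether they are active or not.

Now let $k\le n$, $|S|=k$ and $\ell(S)>\theta_k/4$. By (8), every partition of $S$ into two parts satisfies

$$\|\Pi_A\Pi_{A'}\|^2\ge1-e^{-\theta_k/4n}\ge\theta_k/8n.$$

So $S$ is connected in $G_k(\sqrt{\theta_k/8n})$. In a graph of maximum degree at most $D$, where $D\ge1$, a vertex lies in at most $(kD)^k$ connected sets of size $k$. Consequently each index lies in at most $D_k$ sets of size $k$ with $\ell>\theta_k/4$.

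*Step 5: the procedure.* Start with $M=I$ and only the singletons active, so that $V=0$. Repeatedly apply the first available move below.

1. If (13) fails, let $u$ be a top unit eigenvector of $\sum_S\xi_S\Pi_S$. Replace $M$ by $(I-(1-2^{-1/2})uu^*)M$.
2. Let $k$ be the least unsettled size. If some active set of size $k$ has $\ell\le\theta_k/4$, deactivate it.
3. For the same $k$, activate an inactive set of size $k$ with $\ell\ge4\theta_k$.

After move 3, all active sets of size $k$ have $\ell>\theta_k/4$. Step 4 therefore shows that (9) is preserved.

Move 1 increases $h(S)$ by

$$g(S)=-\ln\big(1-\tfrac12\|\Pi_Su\|^2\big)\ge\tfrac12\|\Pi_Su\|^2.$$

It changes $\ell(S)$ by at least $g(S)-\sum_{A\subsetneq S}g(A)$. So the first sum in (11) increases by at least

$$\sum_Ag(A)\Big(\xi_A-\sum_{S\supsetneq A}\xi_S\Big)\ge\frac14\sum_A\xi_A\|\Pi_Au\|^2\ge\lambda .$$

The last term of (11) falls by $\lambda\ln2$, so $V$ increases by at least $\lambda/4$.

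In move 2, the inactive proper subsets of the chosen set have $\ell<4\theta_{k-1}$, because smaller sizes are settled. So $V$ increases by at least

$$\theta_kw_k-\theta_kw_k/4-4K\theta_{k-1}w_k=\theta_kw_k/2.$$

In move 3, $V$ increases by at least $4\theta_k\cdot w_k/2-\theta_kw_k=\theta_kw_k$.

By (12), the procedure stops after at most $2\lambda L/(\theta_2w_n)$ moves. Each move takes $m^{O(n)}$ steps.

*Step 6: conclusion.* At the end, (13) holds and all sizes are settled. Take $G=G_{n+1}(\mu)$ and $D=\Delta_{n+1}(\mu)$. Step 4 gives (a) and (b).

By (14), for any vector $u$ we have $\|\Pi_Su\|\le2^n\max\|\Pi_Au\|$, where the maximum is over active $A\subset S$. Each active set lies in at most $n(nD)^n$ connected sets of size at most $n$. With (13), this bounds the norm of the sum in (c) by $4^n\,n(nD)^n\cdot4\lambda/w_n$.

Finally, $V\ge0$ and (12) give $H\le2L$. The squared distance in (d) equals $e^{h(S\setminus\{i\})-h(S)}$, with $h(\emptyset)=0$, and this is at least $e^{-2L}$. ∎

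### 4.2. Properties of a random support

From now on the parameters are those of (3), $\delta=m^{-c}$, and constants depend only on $\eta$. We may assume that $m$ is large, since otherwise the probability bound of Theorem 2 is trivial for large $C$.

Call two features *adjacent* if $\mathrm{dist}(S_f,S_g)\le1$. Let $W$ be the Gram matrix $F^*F$ with the entries of adjacent pairs set to zero. By Theorem 3(b), $|W_{fg}|\le\mu$.

Let $|S|\le n$. The features whose labels are the components of $S$ form a basis of $U_S$. Their Gram matrix is within $n\mu\le1/2$ of the identity. So any $u\in U_S$ has an expansion $u=\sum\zeta_ff$ in this basis with

$$\|\zeta\|_1\le n\|u\|,\qquad\text{and hence}\qquad\|u\|\le n\max_f|\langle f,u\rangle|, \tag{15}$$

where the maximum is over the same basis.

Let $\mathcal F(i)$ be the set of features with $S_f\subset B(i,2R)$. By Theorem 3, there is an integer $N\le(2/\delta)^{C'}$ that bounds $|B(i,2R)|$, $|\mathcal F(i)|$ and $\|FF^*\|$. It also bounds the number of features adjacent to a given one, and the number of $i$ for which $\mathcal F(i)$ contains a given feature.

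Take $C'\ge n$ and $c=\eta/(200C')$. Then $N\le m^{\eta/100}$ for large $m$. For a vector $v$ indexed by the features, put

$$\omega_i(v)=\max_{f\in\mathcal F(i)}|(Wv)_f| .$$

**Lemma 4** *Let $\Lambda$ contain each index independently with probability $p=2m^{-\eta}$. With probability at least $1-Cm^{-\eta/10}$:*

*(i) $\Lambda$ contains no discarded atom;*

*(ii) every ball of radius $2R$ contains at most $r$ elements of $\Lambda$;*

*(iii) $\sum_{i\in\Lambda}\omega_i(v)\le(r+1)\mu\|v\|_1$ for all $v\in\ker F$.*

**Proof.** If $q$ dependent sets were discarded, Definition 1 gives $(1-\delta^n)^q\ge1/2$. Thus $q\le\delta^{-n}$, and (i) fails with probability at most $pn\delta^{-n}\le Cm^{-\eta/2}$.

Put $\nu=m^{-\eta/8}$. Write $W=W'+W''$, where $W'$ holds the entries of modulus greater than $\nu$. For a feature $g$, let $Z_g$ be the set of $i$ such that $W'_{fg}\ne0$ for some $f\in\mathcal F(i)$. Since $\sum_f\langle f,g\rangle^2\le N$, we have $|Z_g|\le N^2/\nu^2$.

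If $Z$ is one of these sets or a ball of radius $2R$, then

$$\mathbb P(|\Lambda\cap Z|>r)\le(p|Z|)^{r+1}\le m^{-(r+1)\eta/2}\le m^{-2-\eta/2}.$$

There are at most $m+mN$ such sets. So with probability at least $1-2/m$, each of them contains at most $r$ elements of $\Lambda$. On this event (ii) holds, and

$$\sum_{i\in\Lambda}\max_{f\in\mathcal F(i)}|(W'v)_f|\le r\mu\|v\|_1\qquad\text{for all }v. \tag{16}$$

To treat $W''$, list $\mathcal F(i)$ as $f(i,1),\dots,f(i,N)$, padding with zero rows of $W''$ where necessary. Let $\chi_i$ be the indicator of $i\in\Lambda$, and set

$$Y_a=\sup_{v\in\ker F,\ \|v\|_1\le1}\ \sum_i\chi_i\,|(W''v)_{f(i,a)}| .$$

For $v\in\ker F$ we have $W''v=-(F^*F-W'')v$. Each column of $F^*F-W''$ has $\ell_1$ norm at most $N+N/\nu$. So for each $v$ in the supremum, the mean of the sum is at most $pN\|W''v\|_1\le2pN^2/\nu$.

Let $\varepsilon_i$ be independent random signs. We symmetrize, and then apply the contraction inequality to the function $|\cdot|$ [16, Lemma 6.3 and Theorem 4.12]. Enlarging the supremum to the whole $\ell_1$ ball gives

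$$\mathbb EY_a\le\frac{2pN^2}\nu+4\,\mathbb E\max_g\Big|\sum_i\varepsilon_i\chi_iW''_{f(i,a),g}\Big| .$$

There are at most $mN$ inner sums. Each has independent centered terms bounded by $\nu$, and variance at most $pN^2$. Bernstein's inequality gives

$$\mathbb E\sum_{a\le N}Y_a\le CN\Big(\frac{pN^2}\nu+N\sqrt{p\ln m}+\nu\ln m\Big)\le Cm^{-\eta/10}.$$

By Markov's inequality, $\sum_aY_a\le\mu$ except with probability $Cm^{-\eta/10}$. Together with (16), this proves (iii). ∎

### 4.3. Each round halves the error

Fix a set $\Lambda$ satisfying (i)–(iii) and any $x$ supported on it. The rest of the argument is deterministic.

Link two elements of $\Lambda$ if their distance is at most $r+1$, and call the resulting connected classes *clusters*. By (ii), a cluster $P$ has at most $r$ elements. Its diameter is less than $r^2$, so $B(P,2r)$ has diameter at most $b$. Fix one element $i_P$ in each cluster. Define

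$$E_P(J)=\min\big\{\|(I-\Pi_A)\Psi x_P\|:\ A\subset J\cap B(P,r),\ |A|\le r\big\},\qquad E(J)=\sum_PE_P(J), \tag{17}$$

where $A$ may be empty.

We now build a reference solution $z^\circ$ of $Fz=My$. For each cluster $P$, take a minimizer $A$ in (17) and split $\Psi x_P$ into two parts.

- Expand $\Pi_A\Psi x_P$ in the cheap features of the components of $J$ that meet $A$. There are at most $r^2$ of these.
- Expand the remainder, which lies in $U_{P\cup A}$, by (15). Its coefficients have $\ell_1$ norm at most $nE_P(J)$.

All features used for $P$ have their labels in $B(P,2r)$. Let $z^\circ$ be the sum of these expansions over all clusters.

**Lemma 5** *If $z$ solves (4), then $v=z-z^\circ$ satisfies $\|v\|_1\le32r^4E(J)$.*

**Proof.** Let $\mathcal F_0$ consist of the cheap features used for the first parts above. Let $\mathcal F_1$ consist of the other cheap features, and $\mathcal F_2$ of all remaining features. Let $a_0,a_1,a_2$ be the $\ell_1$ norms of $v$ on these three classes.

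Outside $\mathcal F_0$, the cost of $z^\circ$ in (4) is at most $4r^3nE(J)=8r^4E(J)$. Optimality of $z$ and the triangle inequality give

$$a_1+4r^3a_2\le a_0+16r^4E(J). \tag{18}$$

Two distinct cheap features are either orthogonal or not adjacent. Since $Fv=0$, every $f\in\mathcal F_0$ satisfies

$$v_f=-\sum_{g\in\mathcal F_2\text{ adjacent to }f}\langle f,g\rangle v_g-(Wv)_f .$$

If $g$ is adjacent to a feature used for $P$, then $P$ meets the ball of radius $4r$ around any fixed element of $S_g$. By (ii), $g$ is therefore adjacent to at most $r^3$ features of $\mathcal F_0$. Summing over $f$ and using (iii),

$$a_0\le r^3a_2+r^2\sum_P\omega_{i_P}(v)\le r^3a_2+\tfrac14\|v\|_1 . \tag{19}$$

Combining (18) and (19),

$$\|v\|_1\le2a_0-(4r^3-1)a_2+16r^4E(J)\le\tfrac12\|v\|_1+16r^4E(J).\qquad∎$$

Thus the global fit loses only a constant factor. The local fits gain a factor proportional to $\mu$.

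**Lemma 6** *If a round starts with $J$ and ends with $J'$, then $E(J')\le E(J)/2$.*

**Proof.** Keep $z^\circ$ and $v$ as defined at the start of the round. Put

$$\epsilon_P=\omega_{i_P}(v)+\mu\sum_{g\in\mathcal F(i_P)}|v_g| .$$

By (ii) and (iii),

$$\sum_P\epsilon_P\le(2r+1)\mu\|v\|_1 . \tag{20}$$

*The true candidate has small misfit.* Consider the local fit at an index $j$, and a cluster $P$ with $i_P\in B(j,R)$. By (ii), the set $\Lambda\cap B(j,R)$ with the restriction of $x$ is a candidate.

Suppose that $\Lambda$ misses $C_k$. Then for every cluster $Q$, the set $B(Q,2r)$ lies either inside $B_k$ or outside it. Hence

$$\Psi x_{B_k}=\sum_{g:S_g\subset B_k}z^\circ_g\,g.$$

Let $S_f\subset B_k\setminus C_k$. Labels have diameter less than $n$, so no feature with $S_g\not\subset B_k$ is adjacent to $f$. Using $Fv=0$,

$$\langle f,u_k-\Psi x_{B_k}\rangle=-\sum_{g:S_g\not\subset B_k}W_{fg}v_g=-(Wv)_f+\sum_{g:S_g\subset B_k}W_{fg}v_g .$$

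Since $B_k\subset B(i_P,2R)$, this has modulus at most $\epsilon_P$. So the true candidate has misfit at most $\epsilon_P$, and the same holds for the chosen one.

*Effect of one update.* Let $(A,x')$ be the candidate chosen at $j$, and let $k\le r+1$ be the value used in (6). If $B(P,r)$ misses $B_k$, the update leaves $E_P$ unchanged. We claim that otherwise, after the update,

$$E_P\le2n^2\epsilon_P. \tag{21}$$

In this case $B(P,r)\subset B(j,5bk+b)$. In particular $i_P\in B(j,R)$, so the bound on the misfits applies. Among the $2r+1$ collars $C_{r+2},\dots,C_{3r+2}$, some $C_l$ misses both $A$ and $\Lambda$.

The set $S=(\Lambda\cup A)\cap B_l$ contains $P$, has at most $n$ elements, and lies in $B_l\setminus C_l$. Consider

$$u=\Psi(x-x')_{B_l}\in U_S .$$

The collar $C_l$ is tested in the misfits of both candidates. So $|\langle f,u\rangle|\le2\epsilon_P$ for every feature whose label is a component of $S$. By (15), $\|u\|\le2n\epsilon_P$.

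Let $S'$ be the union of the components of $S$ that meet $P$. Distinct clusters are more than $r+1$ apart, so the at most $r$ elements of $A$ cannot connect them. Hence $S'\cap\Lambda=P$, and $A'=S'\cap A$ lies in $B(P,r)$.

The part of $u$ belonging to $S'$ is $\Psi x_P-\Psi x'_{A'}$. It is a partial sum of the expansion (15) of $u$, so its norm is at most $n\|u\|\le2n^2\epsilon_P$.

Finally, $A'$ lies in $B(j,5bk+b)$ and misses $C_k$, so $A'\subset B_k$. It is therefore contained in the updated set $J$, which proves (21).

*The whole sweep.* Every update either leaves $E_P$ unchanged or establishes (21), and the update at $j=i_P$ establishes it. So (21) holds for all clusters at the end of the round. By (20), Lemma 5 and (3),

$$E(J')\le2n^2(2r+1)\mu\cdot32r^4E(J)\le768r^7\mu\,E(J)=E(J)/2.\qquad∎$$

### 4.4. Proof of Theorem 2

Let $\Lambda$ satisfy (i)–(iii). Since $\|M\|\le1$, we have $E(\emptyset)\le\|x\|_1$. By Lemma 6, at the start of any round satisfying (7),

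$$E(J)\le2^{1-t}\|x\|_1<e^{-L}x_{\min}.$$

Suppose that $x_i\ne0$ for some $i\notin J$, and let $P$ be the cluster of $i$. Applying Theorem 3(d) to each set $P\cup A$ in (17) gives $E_P(J)\ge e^{-L}|x_i|$, a contradiction. So $J$ contains the support of $x$, and $E(J)=0$.

We may then build $z^\circ$ with $A=P\cap\mathrm{supp}\,x$ for each cluster. This makes $z^\circ$ the expansion of $\Psi x$ in cheap features, component by component. Lemma 5 gives $z=z^\circ$, hence $\hat x=x$.

It remains to pass to supports of fixed size. By Chebyshev's inequality, the random set of Lemma 4 has at least $s$ elements with probability at least $1-2m^{\eta-1}\ge1/2$. Conditionally on this event, a uniformly chosen $s$-subset of it is a uniform support of size $s$. Recovery of all vectors on a set implies the same on its subsets. So the fraction of bad supports is at most twice the failure probability in Lemma 4.

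The bound on the preparation follows from Theorem 3. A round solves one program of the form (4) and at most $m^{O(r)}$ local programs. ∎

## 5. CONSEQUENCES AND ANALYSIS

We first record the case of general position.

**Corollary 7** *For every $\eta\in(0,1/2]$ there is a $c'>0$ such that the conclusion of Theorem 2 holds for every dictionary in general position with $2\le m\le d^{1+c'}$ and every $s\le d^{1-\eta}$.*

**Proof.** Take $c'=c/2$. For large $m$ we have $d/(2m)\ge m^{-c}$, so Theorem 2 applies. Small $m$ are covered by enlarging $C$. ∎

**Errors and erasures.** Regard $\Phi$ as the parity check matrix of the real code $\ker\Phi$. An erasure pattern $T$ can be corrected exactly when $\Phi_T$ has independent columns, and $y$ is the syndrome of the error $x$. Suppose that the code corrects random erasures at rate $m^{-c}$ with probability at least $1/2$. Theorem 2 then says that it can be decoded, with high probability and in polynomially many steps, from $m^{1-\eta}$ randomly placed errors with adversarial values. Over finite fields, a reduction from errors to erasures is known for Reed–Muller codes, where it relies on their multiplicative structure [17]. Here no structure is assumed.

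**The hypothesis.** If all vectors on $\Lambda$ can be recovered by any method, then $\Phi_\Lambda$ has independent columns. Definition 1 is thus the necessary condition, required at the density $m^{-c}$ instead of $m^{-\eta}$.

The hypothesis does not make the worst case tractable. Take a hard instance from [2] with $m_0$ atoms, and add atoms in new orthogonal directions until $m_0m^{-c}\le1/2$. The resulting dictionary is $m^{-c}$-independent and only polynomially larger.

**Comparison with Basis Pursuit.** Let $\Phi=(I,A,A')$ have $m=3d$ atoms in general position, with $\|a_i-a_i'\|\le1/\sqrt d$ for corresponding columns of $A$ and $A'$. If $s/\sqrt m\to\infty$, a random support contains such a pair with probability tending to one.

Give this pair the amplitudes $1$ and $-1$, and all other atoms the amplitude zero. Then $\|x\|_1=2$, whereas the representation of $y$ in the identity block has $\ell_1$ norm at most $1$. So Basis Pursuit fails for some amplitudes on almost every support just above the square-root bottleneck. Corollary 7 covers the same dictionary up to $s=d^{1-\eta}$.

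**Limitations.** The constant $c$ is very small, and the exponent of the running time grows as $\eta$ decreases. The theorem therefore establishes tractability and does not give a practical method. It treats neither noise nor rounding errors.

## 6. CONCLUSION AND FUTURE PLANS

The analysis of [1] suggested that average coherence is what matters on a random support. We have shown that, for moderately redundant dictionaries in general position, the required incoherence on average can always be produced by a change of metric. This gives exact noiseless recovery of all coefficient vectors on almost every support of size $d^{1-\eta}$.

Three questions remain open. The first is whether linear sparsity is possible for all amplitudes at bounded redundancy, where clusters of logarithmic size would have to be handled. The second is whether the theorem extends to arbitrary polynomial redundancy, where a ball in $G$ may contain much of the support. The third is whether the method can be made stable under noise, with an error close to that of exhaustive search.
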